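# A SHORT COMPLEXITY PROOF FOR THE WEIGHTED-PATH-FOLLOWING METHOD FOR MONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1] Achache extended Darvay's weighted-path-following method to monotone linear complementarity problems (LCP) with a strictly feasible starting point. We give a short, self-contained proof of his iteration bound, with the same constant and in every dimension. It consists of a formula for the new iterate and one induction. The default update parameter is $\theta=1/(5\sqrt{\sigma_c(w^0)n})$. This corrects a misprint in [1]: we show that the algorithm can break down with the value printed there.

*Key words and phrases.* Monotone linear complementarity problem, weighted path, full Newton step, iteration bound.

## 1. Introduction

Weighted-path-following methods are target-following interior point methods [6] whose targets lie on a ray determined by the starting point. They can therefore start from any strictly feasible pair. Darvay [5] designed such a method for linear optimization by taking square roots in the centering equations before applying Newton's method. Achache [1] carried it over to the monotone LCP. His main result, [1, Theorem 5.6], bounds the number of iterations needed to reach $x^Ty\leqslant\epsilon$ from a strictly feasible pair $(x^0,y^0)$ by

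$$\left\lceil \frac52\sqrt{\sigma_c(w^0)n}\,\ln\frac{(x^0)^Ty^0}{\epsilon}\right\rceil, \tag{1}$$

where $\sigma_c(w^0)$ is the ratio of the largest product $x_i^0y_i^0$ to the smallest.

The simplest earlier proof known to us is that of [1, 5]. It uses five lemmas, which give strict feasibility (by a continuity argument in the step length), quadratic convergence, the duality gap, the effect of a target update (for $n\geqslant4$) and the iteration count. Later analyses of weighted full-Newton step methods, such as [2, 3], also establish quadratic convergence.

Two observations shorten this argument. First, after scaling, the two new iterates are the target plus and minus a single vector. Their positivity and their product can be read off, so neither intermediate step lengths nor continuity are needed. Second, $\sqrt{xy}$ never exceeds the target in any coordinate. Including this fact in the induction hypothesis makes the target update a one-line estimate, valid for all $n$. It then suffices that a Newton step halves the distance to the target, which needs no quantitative lower bound on the new products $x_iy_i$.

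Several ingredients come from earlier work. Our vector $h$ is the vector $q_v/2$ of [1, 5], and its norm bound, the product formula (5) and the quotient in (8) are taken from that analysis. For central targets $w=\sqrt\mu\,e$, pairs of the form (4) appear in Permenter's log-domain method, where they also give nonnegativity and the duality gap [8, Lemma 3.3]. A similar difference of squares underlies the primal method of Roos and Vial [9] and the modified Newton step of Ma, Végh and Vladu [7, Section 3.1]. These three papers analyze other algorithms. Our contribution is to put the iterates of [1] in this form and to derive the whole theorem from it by one induction.

Section 2 states the problem. Section 3 recalls the algorithm and corrects its default parameter. Section 4 contains the proof, which relies on no cited result, and Section 5 concludes.

**1.1. Notations.** Products, quotients, powers, square roots, absolute values and inequalities of vectors are taken coordinate-wise. Thus $xy$ is a vector, while $x^Ty$ is the inner product. We write $\|u\|$ for the Euclidean norm of $u$, $\min(u)$ and $\max(u)$ for its extreme coordinates, and $e$ for the all-ones vector. For $w>0$ in $\Re^n$ we put

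$$\sigma_c(w)=\frac{\max(w^2)}{\min(w^2)},\qquad \rho(w)=\frac{\|w\|}{\min(w)}.$$

Both quantities are unchanged when $w$ is multiplied by a positive number, and

$$1\leqslant\rho(w)\leqslant\sqrt{\sigma_c(w)n}. \tag{2}$$

## 2. The problem and the assumptions

Given $M\in\Re^{n\times n}$ and $q\in\Re^n$, the LCP (see [4]) asks for $x,y\geqslant0$ with $y=Mx+q$ and $x^Ty=0$. Its strictly feasible set is

$$\mathcal F^0=\{(x,y):\ y=Mx+q,\ x>0,\ y>0\}.$$

We keep the two assumptions of [1].

**Assumption 1.** The set $\mathcal F^0$ is nonempty.

**Assumption 2.** The problem is monotone, that is, $u^TMu\geqslant0$ for all $u\in\Re^n$. The matrix $M$ need not be symmetric.

## 3. The search direction and the algorithm

For $(x,y)\in\mathcal F^0$ let

$$v=\sqrt{xy},\qquad d=\sqrt{x/y},\qquad\text{so that}\qquad d^{-1}x=dy=v.$$

Given a target $w>0$, the Newton system for the equations $y=Mx+q$, $\sqrt{xy}=w$ is

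$$M\Delta x=\Delta y,\qquad d^{-1}\Delta x+d\,\Delta y=2(w-v). \tag{3}$$

Eliminating $\Delta y$ gives $(\operatorname{diag}(d^{-2})+M)\Delta x=2d^{-1}(w-v)$. The quadratic form of this matrix is positive definite, so (3) has exactly one solution.

**Algorithm 3.1** ([1, Algorithm 4.1]). The input consists of $(x^0,y^0)\in\mathcal F^0$, a tolerance $\epsilon>0$ and a parameter $0<\theta<1$. Put $w^0=\sqrt{x^0y^0}$.

> $(x,y,w):=(x^0,y^0,w^0)$;
>
> **while** $x^Ty>\epsilon$ **do**
>
> $\qquad w:=(1-\theta)w$;
>
> $\qquad$ solve (3);
>
> $\qquad (x,y):=(x+\Delta x,\ y+\Delta y)$;
>
> **end.**

We assume that $\epsilon<(x^0)^Ty^0$, since otherwise no iteration is performed.

**Remark 3.1.** The default parameter is printed in [1] as $1/(\sigma_c(w^0)n)^{1/5}$. It should read $1/(5\sqrt{\sigma_c(w^0)n})$, which is the value that turns the count in [1, Lemma 5.5] into (1).

With the printed value the algorithm need not be well defined. Take $n=1024$ and

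$$u=[33,1,\dots,1]^T,\qquad M=\frac{uu^T}{\|u\|^2},\qquad q=e-Me,\qquad x^0=y^0=e.$$

The printed value is then $\theta=1/4$. We have $Mu=u$, and $Me=u/2$ because $\|u\|^2=2112=2u^Te$. Hence the first step is $\Delta x=u/8-e/2$, $\Delta y=-u/8$. The new pair has $x_1=37/8$, $y_1=-25/8$ and $x^Ty=545$. For $\epsilon<545$ the loop continues and requires the square root of a negative number.

## 4. Convergence and complexity

The first lemma describes the result of a full Newton step.

**Lemma 4.1.** *Let $(x,y)\in\mathcal F^0$ and $w>0$. Let $(\Delta x,\Delta y)$ solve (3), and put $x_+=x+\Delta x$, $y_+=y+\Delta y$. Then $y_+=Mx_++q$, and there is a vector $h$ with $\|h\|\leqslant\|w-v\|$ such that*

$$x_+=d(w+h),\qquad y_+=d^{-1}(w-h). \tag{4}$$

*In particular,*

$$x_+y_+=w^2-h^2. \tag{5}$$

**Proof.** The first equation in (3) gives $y_+=Mx_++q$. By the second, there is a vector $h$ with

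$$d^{-1}\Delta x=(w-v)+h,\qquad d\,\Delta y=(w-v)-h.$$

Adding $d^{-1}x=v$ and $dy=v$, respectively, gives (4). Taking the inner product of the two displayed vectors gives $\|w-v\|^2-\|h\|^2=\Delta x^TM\Delta x\geqslant0$. ■

The second lemma is the induction.

**Lemma 4.2.** *Let $0<\theta\leqslant1/(1+4\rho(w^0))$. At the start of Algorithm 3.1 and after each iteration,*

$$(x,y)\in\mathcal F^0,\qquad v\leqslant w,\qquad \|w-v\|\leqslant\tfrac14\min(w). \tag{6}$$

**Proof.** At the start $v=w$, so (6) holds. Assume (6), and let $w_+=(1-\theta)w$ and $m=\min(w_+)$. The condition on $\theta$ says that $\theta\rho(w^0)\leqslant(1-\theta)/4$. Hence $\theta\|v\|\leqslant\theta\|w\|=\theta\rho(w^0)\min(w)\leqslant m/4$, and Lemma 4.1 with the target $w_+$ gives

$$\|h\|\leqslant\|w_+-v\|=\|(1-\theta)(w-v)-\theta v\|\leqslant\frac m4+\frac m4=\frac m2. \tag{7}$$

Thus $|h|\leqslant w_+/2$, so $(x_+,y_+)\in\mathcal F^0$ by (4). By (5), the vector $v_+=\sqrt{x_+y_+}$ satisfies

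$$0\leqslant w_+-v_+=\frac{h^2}{w_++v_+}\leqslant\frac{|h|}2. \tag{8}$$

Therefore $v_+\leqslant w_+$ and $\|w_+-v_+\|\leqslant m/4$, which is (6) for the new iterate. ■

The main theorem of [1] is the second assertion of the following result.

**Theorem 4.3.** *Let the LCP be monotone, $(x^0,y^0)\in\mathcal F^0$, $w^0=\sqrt{x^0y^0}$ and $0<\epsilon<(x^0)^Ty^0$. If $0<\theta\leqslant1/(1+4\rho(w^0))$, then Algorithm 3.1 is well defined, all its iterates are strictly feasible, and it stops with $x^Ty\leqslant\epsilon$ after at most*

$$\left\lceil\frac1{2\theta}\ln\frac{(x^0)^Ty^0}{\epsilon}\right\rceil \tag{9}$$

*iterations. In particular, for $\theta=1/(5\sqrt{\sigma_c(w^0)n})$ these conclusions hold with the bound*

$$\left\lceil \frac52\sqrt{\sigma_c(w^0)n}\,\ln\frac{(x^0)^Ty^0}{\epsilon}\right\rceil.$$

**Proof.** By Lemma 4.2 the iterates stay in $\mathcal F^0$, so every step is defined. After $k$ iterations,

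$$x^Ty=\|v\|^2\leqslant\|w\|^2=(1-\theta)^{2k}(x^0)^Ty^0\leqslant\exp(-2\theta k)\,(x^0)^Ty^0.$$

The right-hand side is at most $\epsilon$ once $k$ reaches (9). The second assertion follows because $1+4\rho(w^0)\leqslant5\sqrt{\sigma_c(w^0)n}$ by (2). ■

We add two remarks on other values of $\theta$. The proof above does not depend on them.

**Remark 4.1.** The first assertion of Theorem 4.3 holds for all $0<\theta\leqslant1/(1+\sqrt2\,\rho(w^0))$. To see this, repeat the induction with $\frac12$ in place of $\frac14$ in (6). Now $\theta\|v\|\leqslant m/\sqrt2$. Since $(w-v)^Tv\geqslant0$, we can replace (7) by

$$\|h\|^2\leqslant(1-\theta)^2\|w-v\|^2+\theta^2\|v\|^2\leqslant\tfrac34m^2.$$

Then (4) gives $x_+,y_+>0$, and (5) gives $w_+/2\leqslant v_+\leqslant w_+$. Consequently

$$(w_+-v_+)^2=h^2\,\frac{w_+-v_+}{w_++v_+}\leqslant\frac{h^2}3.$$

So $\|w_+-v_+\|\leqslant m/2$, which closes the induction. The iteration count is obtained as before.

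**Remark 4.2.** For the parameter printed in [1], the bound (1) still holds on every run that does not break down. Indeed, let $0<\theta<1$ be arbitrary. By (4), a step from $\mathcal F^0$ with target $w$ gives $d^{-1}x_++dy_+=2w>0$. So either the new pair lies in $\mathcal F^0$, or some coordinate of $x_+y_+$ is nonpositive and (3) is undefined at the new pair. In both cases $x_+^Ty_+\leqslant\|w\|^2$ by (5). Hence the algorithm reaches $x^Ty\leqslant\epsilon$ or breaks down within the number of iterations (9). For the printed parameter, (9) is at most (1), because $t^{1/5}\leqslant5\sqrt t$ for $t\geqslant1$.

## 5. Conclusion

We have proved the iteration bound of [1] for the monotone LCP with a strictly feasible start, for the same algorithm with its default parameter corrected. The proof needs only the representation (4) and the two estimates (7) and (8). It covers every $n\geqslant1$, and it allows $\sqrt{\sigma_c(w^0)n}$ to be replaced, in both the parameter and the bound, by $\|w^0\|/\min(w^0)$, which is never larger.
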